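# Greedy Trees Can Run Circuits: Lower Bounds for Differentially Private Top-Down Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Dick and Balcan (2020) showed that, under the Weak Learning Assumption, differentially private algorithms recover the guarantee of the greedy learner TopDown. We show that their bounds cannot be extended to all distributions on which TopDown succeeds.

We construct distributions on which TopDown reaches error $0.01$ from $n$ i.i.d. records, while private learners cannot reach error $0.49$ with any kind of classifier. On a single machine, $n$ is polylogarithmic in the number $|H|$ of splitting functions, yet efficient private learners need $|H|^{1-o(1)}$ records, assuming that sparse noisy parities are hard to learn. In the distributed setting we need no assumption: if each entity holds $n^{1-\eta}$ records, then $n^{\Omega(\log n)}$ entities are required.

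Both bounds follow from a simulation theorem. After a fixed encoding of the examples, TopDown reads individual records, evaluates an arbitrary circuit on them, and splits on the variables that the circuit names.

## 1 Introduction

Organizations that adopt differential privacy usually have a non-private model already. Suppose a group of clinics knows that a standard decision tree predicts readmission well from a few thousand pooled records. The clinics would like a private procedure that does about as well, and they are willing to collect more records or recruit more clinics to get one.

This seems a modest request. Top-down learners such as ID3 and CART use the data only through counts, and counts can be released privately with vanishing relative error. Wang, Dick and Balcan (2020) turned this idea into a theorem. Under the Weak Learning Assumption, their algorithm DP-TopDown attains the boosting guarantee of Kearns and Mansour (1999). Its data requirement is polynomial in the size of the tree. It is logarithmic in $|H|$ on a single machine and nearly linear in $|H|$ when the data is distributed. In their experiments, private accuracy approaches the non-private baseline.

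We ask whether the Weak Learning Assumption can be replaced by the one thing the clinics know, namely that TopDown works on their distribution. It cannot, even if the private learner may abandon trees and only has to beat random guessing by a constant. The reason is that comparing exact counts gives TopDown much more power than approximate counts do.

We make three contributions.

1. TopDown simulates any circuit that learns juntas, with polynomial overhead (Theorem 2). This holds on i.i.d. data, for the entropy, Gini and root Gini criteria, under any tie-breaking rule.
2. On a single machine, an efficient private learner can need exponentially more records than TopDown, under a standard hardness assumption (Theorem 4).
3. In the distributed setting, superpolynomially many entities can be needed even when each holds almost as many records as TopDown uses (Theorem 5). The threshold on the size of an entity is nearly tight. As a consequence, TopDown cannot be simulated by polynomially many statistical queries of inverse polynomial tolerance.

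### 1.1 Related Works

Blum et al. (2005) and Friedman and Schuster (2010) gave private versions of ID3 that choose each split approximately. Wang, Dick and Balcan (2020) bounded the error of the whole tree. Bun and Fang (2026) privatized the greedy learner for decision lists with little overhead in the realizable case. Lower bounds for greedy trees exhibit distributions on which they fail (Blanc et al., 2021; Tan, Klusowski and Balasubramanian, 2024). We need distributions on which they succeed and other algorithms fail.

The closest work to our simulation concerns gradient descent. Abbe and Sandon (2020) and Abbe et al. (2021) showed that sufficiently precise gradients can extract samples and run any efficient learner, and we borrow that plan. Making a greedy rule evaluate a circuit is also familiar from P-completeness (Greenlaw, Hoover and Ruzzo, 1995). The difficulty here is that a tree has no parameters to write to. Its only state is the set of records at a node, and the sampling fluctuations of that set are much larger than the effect of one record.

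Lower bounds for a single private selection without a trusted curator are polynomial in the number of candidates (Ullman, 2018; Asi et al., 2026). Kasiviswanathan et al. (2011) separated local privacy from PAC learning using parities. Bun and Zhandry (2016) separated efficient private and non-private learning using order-revealing encryption. In both separations the non-private learner is designed for the purpose. We know of no earlier separation in which it is TopDown.

Our single machine proof uses the elementary traitor tracing scheme of Chor, Fiat and Naor (1994), and the link between tracing and privacy due to Dwork et al. (2009). Our distributed proof adapts the orthogonality argument of Blum et al. (1994).

## 2 Preliminaries

Let $H$ be a finite class of splitting functions. We identify a point with the vector $x\in\{0,1\}^H$ of their values. A *record* is a point together with a binary label, and we allow label noise. We write $\mathrm{err}_Q(F)$ for the error of a classifier $F$ on a distribution $Q$ over records.

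### 2.1 Top-down Decision Tree Learning

The criterion $G(q)$ is binary entropy, $4q(1-q)$, or $2\sqrt{q(1-q)}$. A set $A$ with $a$ positive and $b$ negative records has *potential*
$$\Phi(A)=\Phi(a,b)=(a+b)\,G\!\left(\tfrac{a}{a+b}\right).$$
If $h\in H$ divides $A$ into $A_0$ and $A_1$, its *gain* is $\Gamma(A,h)=\Phi(A)-\Phi(A_0)-\Phi(A_1)\ge0$.

TopDown starts from a single leaf and makes $M$ splits. Each time it chooses a leaf and a function of maximum gain, breaking ties arbitrarily. It then labels the leaves by majority.

**Definition 1.** An instance $(H,n,M,Q)$ with $M\le n$ is *easy* if TopDown, making $M$ splits on $n$ i.i.d. records from $Q$, outputs a tree $T$ with $\mathbb E\,\mathrm{err}_Q(T)\le0.01$. A learner is given $H,n,M$ and its own sample from $Q$. It *matches TopDown* if its expected error is at most $0.49$ on every easy instance.

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\alpha,\delta)$-differentially private if
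$$\Pr[\mathcal A(S)\in O]\le e^\alpha\Pr[\mathcal A(S')\in O]+\delta$$
for every event $O$ and all datasets $S,S'$ differing in one record. The case $\delta=0$ is $\alpha$-differential privacy (Dwork et al., 2006). For datasets differing in $J$ records, the inequality holds with parameters $(J\alpha,\,Je^{J\alpha}\delta)$.

There are $2^{O(M\log|H|)}$ trees with at most $M$ splits. For $\alpha\le1$, the exponential mechanism over these trees therefore matches TopDown using $O(M\log|H|/\alpha)$ records (Kasiviswanathan et al., 2011). This baseline takes exponential time and needs all of those records in one place.

### 2.3 Distributed Setting with Privacy Constraints

There are $k$ entities, each with its own i.i.d. records from $Q$ and its own random coins. They communicate in public for any number of rounds. The transcript must be $\alpha$-differentially private, and the output is computed from the transcript. We place no limit on computation.

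## 3 Programming TopDown

An *example* is a triple $(v,\omega,y)$, where $v\in\{0,1\}^m$, $\omega$ is a string of side information, and $y$ is a label. We take $m$ to be a power of two.

A *junta learner* is a fan-in-two circuit $C$ that reads some of the bits of $r$ examples and outputs indices $j_1,\dots,j_\kappa\in[m]$ in binary. Its size $|C|\ge r$ counts its inputs and gates. When its examples are drawn i.i.d. from $P$, its error is
$$\rho(C,P)=\mathbb E\,\min_f\Pr_P\big[f(v_{j_1},\dots,v_{j_\kappa})\ne y\big].$$
Fix an accuracy $\varepsilon\in(0,1)$. We make TopDown run $C$ on $D=2^d$ *tasks*, indexed by $\sigma\in\{0,1\}^d$.

**Slots.** Let $U=\lceil8r/\varepsilon^2\rceil$. Give each of the $r$ examples $U^3$ *slots*, each of which is empty or holds an example. Let $C'$ be the circuit that takes each example from its first occupied slot and then runs $C$. For every slot, $C'$ has an input wire indicating occupancy and input wires for the bits that $C$ reads. All of these are $0$ when the slot is empty.

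**Parameters.** Let $\tau=\lceil\max\{|C'|+3,\ 4^\kappa,\ \log_2m,\ d,\ c_0/\varepsilon^2\}\rceil$, where $c_0$ is a large constant. Set
$$W=\tau^{22},\quad s=\tau^{40},\quad R=\tau^{50},\quad K=\tau^{118},\quad n_0=\tau^{200},\quad n=Dn_0,\quad M=n/W.$$

**Encoding.** The randomized map $\mathrm{Enc}$ turns a task $\sigma$ and an example $(v,\omega,y)$ into a record.

1. With probability $1/\tau$ let $\tilde v$ be uniformly random, and otherwise let $\tilde v=v$.
2. Draw uniform bits $u_{1,0},\dots,u_{m,0},z,z'$ and put $u_{j,1}=u_{j,0}\oplus\tilde v_j$. These $2m+2$ bits are the *attributes*.
3. Independently draw a *type* from the table below, with probability equal to its rate divided by $n_0$. Assign the listed label. If the type is pilot, reset $z$ to $1$.

| Type | One for each | Label | Rate |
|---|---|---|---|
| main | | $y\oplus z\oplus z'$ | the remainder, $n_1$ |
| router$(\ell)$ | $\ell\in[d]$ | $\sigma_\ell$ | $n_0/\tau^2$ |
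| slot | slot of $C'$ | 0 | $U^{-2}$ |
| token$(e,c)$ | input wire $e$, $c\in[R]$ | 1 | $2W/R$ |
| ref$(e)$ | input wire $e$ | 1 | $W$ |
| value$(e,b)$ | wire $e$, bit $b$ | 0 | $W$ |
| guide$(t,b,c)$ | $t\in[\kappa]$, bit $b$, $c\in[2K/W]$ | 0 | $W/2$ |
| pilot | | 0 | $K/\tau^5$ |
| anchor | gate below, in layer $\ell$ | 1, but 0 for latches | $(\tau+1-\ell)s$ |

A rate is thus the expected number of records of that type in each task. A slot record holds the example from which it was made.

**Splitting class.** The class $H$ contains the attributes, the task bits $\sigma_\ell$, the indicator of each router type, and the *options* of the gates below. An option is the indicator of a set of records, which it *selects*. Every option selects all anchors of its own gate, together with the listed records.

| Gate | Layer | Option | Also selects |
|---|---|---|---|
| probe$(e,c)$, for input wire $e$ and $c\in[R]$ | 1 | 0 | nothing |
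| | | 1 | token$(e,c)$, and any record in the slot of $e$ that gives $e$ the value 1 |
| latch$(e)$, for input wire $e$ | 2 | 0 | all token$(e,\cdot)$, and value$(e,1)$ |
| | | 1 | ref$(e)$ and value$(e,0)$ |
| logic gate $e=\mathrm{op}(e',e'')$ of $C'$ | $3,4,\dots$ in topological order | $(b',b'')$ | value$(e',1-b')$, value$(e'',1-b'')$, value$(e,1-\mathrm{op}(b',b''))$ |
| filter$(t,b,c)$, for each guide type | $\tau$ | $j\in[m]$ | value$(e_{t,i},1-j[i])$ for all $i$, and the guide$(t,b,c)$ records with $u_{j,b}=0$ |

Here $j[i]$ is the $i$th bit of $j$, and $e_{t,i}$ is the output wire carrying the $i$th bit of $j_t$.

**Theorem 2.** *The construction satisfies $m\le|H|\le mn$ and*
$$D\le n\le D\cdot\mathrm{poly}(|C|,2^\kappa,\log m,\log D,1/\varepsilon).$$
*Take any distributions $(P_\sigma)$ over examples. Let $Q$ be the law of $\mathrm{Enc}$ applied to a uniform task $\sigma$ and an example from $P_\sigma$.*

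*(i) TopDown, making $M$ splits on $n$ i.i.d. records from $Q$, outputs a tree $T$ with*
$$\mathbb E\,\mathrm{err}_Q(T)\le\sqrt{\mathbb E_\sigma\,\rho(C,P_\sigma)}+\varepsilon.$$

*(ii) Every classifier $F$ yields a randomized classifier $F^\flat(\sigma,v)$, which does not see $\omega$. Its error on $P_\sigma$, averaged over $\sigma$, is at most $\mathrm{err}_Q(F)+\varepsilon$.*

*Neither $\mathrm{Enc}$ nor the map $F\mapsto F^\flat$ depends on $(P_\sigma)$. Both take time $\mathrm{poly}(n,m)$, apart from one evaluation of $F$.*

*Proof Sketch.* The routers make TopDown separate the tasks. Within a task, the anchors make it use one option of each gate, layer by layer.

A probe exploits an asymmetry of the criterion. When an almost pure set is split off, one record with the wrong label costs more than one record with the right label earns. A slot record therefore prevents the removal of a token and stays in the node, so it can be read again. After many probes, each of its bits is stored in about $2W$ records, which is enough to compute with reliably.

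The filters leave a slight label bias on the attributes named by the circuit. The mask $z\oplus z'$ hides every other signal, so TopDown splits on exactly those attributes before turning to $z$. The full proof is in Appendix A.2. ∎

**Single machine lower bound.** Write $\chi_I(g)=\bigoplus_{j\in I}g_j$. The sparse noisy parity problem asks for a set $I\subseteq[p]$ of size $\kappa_0$, given samples $(g,\chi_I(g)\oplus e)$. Here $g$ is uniform in $\{0,1\}^p$ and $e\sim\mathrm{Bernoulli}(\nu)$.

**Assumption 3.** There is no single constant $c'$ such that, for every fixed $\kappa_0$ and rational $\nu<1/2$, this problem can be solved in randomized time $O(p^{c'})$.

Feldman et al. (2009) reduce learning $\kappa$-juntas under the uniform distribution to this problem, with sparsity at most $\kappa$ and noise at most $1/2-2^{-\kappa}$. So Assumption 3 holds unless juntas can be learned in polynomial time with an exponent independent of $\kappa$.

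**Theorem 4.** *Fix $\alpha,c>0$ and $\eta\in(0,1)$, and let $N=\lceil n^c|H|^{1-\eta}\rceil$. Under Assumption 3, no $(\alpha,o(1/N))$-differentially private learner that uses $N$ records, runs in time $\mathrm{poly}(n,|H|)$ and outputs a circuit matches TopDown. This holds already for instances with $n\le\mathrm{polylog}\,|H|$.*

*Proof Sketch.* Each example encrypts its label under many independent keys and carries one random key as side information. TopDown reads a key from one record and decrypts with it. A private learner sees each key only a bounded number of times. Its output must therefore decrypt, with noticeable probability, under a key that was withheld from it. See Appendix A.3. ∎

On these instances the exponential mechanism needs only $\mathrm{polylog}\,|H|$ records, so the restriction on running time is necessary.

**Distributed lower bound.** The noise in a count summed over $k$ entities grows like $\sqrt k$, while the count grows like $k$. One might therefore expect many small entities to replace a large one.

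**Theorem 5.** *Fix $\alpha>0$ and $\eta\in(0,1)$. For infinitely many $n$ there is a family of easy instances with $|H|\le n^2$ and the following property. If each entity holds at most $n^{1-\eta}$ records, then every $\alpha$-differentially private protocol with expected error at most $0.49$ throughout the family has $k\ge n^{\Omega(\log n)}$ entities.*

*Proof Sketch.* Every task is a parity of $\log m$ variables, which TopDown learns by running Gaussian elimination. Each entity sees at most one record per task on average. Its messages then correlate with very few of the possible parities. See Appendix A.4. ∎

A single entity with $O(n\log n)$ records succeeds by the exponential mechanism, so the threshold $n^{1-\eta}$ is nearly tight. A statistical query can be answered by applying randomized response to fresh one-record entities, which gives the following.

**Corollary 6.** *A statistical query algorithm that matches TopDown needs $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$, even when $|H|\le n^2$.*

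## 4 Conclusion

The guarantees for DP-TopDown need a hypothesis that makes every nearly best split useful, as the Weak Learning Assumption does. The success of TopDown alone is not enough. Our distributions are engineered and our polynomials are large, so the results concern worst-case guarantees and we report no experiments. It remains open whether an efficient single machine learner can match TopDown with $\mathrm{poly}(n,|H|)$ records.

## A Appendix

### A.1 Estimates on the Gain

For all three criteria, $\Phi$ is symmetric, concave and homogeneous. It is therefore superadditive and nondecreasing in each argument. It also satisfies
$$2\min(a,b)\le\Phi(a,b)\le2\sqrt{ab}.\tag{1}$$
Let $\Psi(a,b)=a+b-\Phi(a,b)$, and let $q(A)$ be the fraction of positive records in $A$. Counts may be real numbers in the next lemma.

**Lemma 7.**

*(a) If $q(A_0),q(A_1)\in[\frac14,\frac34]$, then $\Gamma(A,h)=\Theta\big(\frac{|A_0||A_1|}{|A|}(q(A_0)-q(A_1))^2\big)$.*

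*(b) If $|A_1|\le\xi|A|$ and $|q(A)-\frac12|\le\xi\le\frac1{10}$, then $\Gamma(A,h)=\Psi(A_1)\pm O(\xi|A_1|)$.*

*(c) If $b\le b'\le\min(a,a')/100$, then $\Psi(a',b')\le\Psi(a,b)+|a'-a|-2(b'-b)$.*

*(d) Adding or removing $\xi|A|$ records, with $\xi\le1$, changes $\Gamma(A,h)$ by $O(\sqrt\xi\,|A|)$.*

*Proof.* On $[\frac14,\frac34]$ each criterion has $4\le-G''\le8$. Taylor expansion around $q(A)$ gives (a).

The partial derivatives of $\Phi$ are $G(q)+(1-q)G'(q)$ and $G(q)-qG'(q)$. Both equal $1\pm O(\xi)$ on the segment joining the counts of $A_0$ to those of $A$. This gives (b).

For (c), put $t=b/(a+b)\le1/100$. Concavity gives $\partial_a\Psi=1-G(t)+tG'(t)\in[0,1]$. Each criterion has $G'(t)\ge3.9$, so $\partial_b\Psi=1-G(t)-(1-t)G'(t)\le-2$.

For (d), concavity and (1) give $0\le\Phi(a+t,b)-\Phi(a,b)\le\Phi(t,b)\le2\sqrt{tb}$. ∎

### A.2 Proof of Main Theorem 2

Asymptotic notation refers to $\tau\to\infty$, with absolute constants. Put $\xi=\tau^{-60}$. A *gadget record* is one that is neither main nor a router.

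There are $O(\tau^{97})$ gates. The anchors have total rate $O(\tau^{138})$, the other gadget types have total rate $O(\tau^{119})$, and the routers have total rate at most $n_0/\tau$. Hence $n_1\ge(1-2/\tau)n_0$ and $|H|=O(m\tau^{97})$. The claims about size and running time follow, and $\log|H|=O(\tau)$.

**Part (ii).** Given $(\sigma,v)$, build the point $x$ of a main record with $\tilde v=v$ and output $F(x)\oplus z\oplus z'$. This needs neither $\omega$ nor $y$, because options and router indicators vanish on main records. The map $\mathrm{Enc}$ takes this branch with probability at least $1-3/\tau$, independently of its input. The error is therefore at most $\mathrm{err}_Q(F)/(1-3/\tau)\le\mathrm{err}_Q(F)+\varepsilon$.

**Concentration.** Consider all events that specify the following four things:

- a task;
- a label;
- a conjunction of at most $2\kappa+2$ attribute literals;
- one type, or all tokens of one wire, or all guides with one pair $(t,b)$.

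There are $e^{O(\tau\log\tau)}$ such events. Call the sample *typical* if the count of each is within $\tau\sqrt\mu+\tau^2$ of its expectation $\mu$. By Bernstein's inequality each count fails with probability at most $2e^{-\tau^2/2}$. So the sample is typical with probability $1-e^{-\Omega(\tau^2)}$, and we assume this below. In particular, gadget records form an $O(\tau^{-62})$ fraction of each task.

Call a task *regular* if none of its slot or token types has two records, and each of the $r$ examples has an occupied slot. A given task is irregular with probability at most
$$r\big(U^3U^{-4}+e^{-U}\big)+\tau R(2W/R)^2\le\varepsilon^2/4+O(1/\tau).\tag{2}$$

Steps 1–3 identify the splits of maximum gain at certain nodes. Every split identified has gain greater than $W$.

**Step 1: the tasks are separated.** Consider a node $A$ obtained by fixing some task bits and removing some router types. Delete its gadget records and replace the remaining counts by their expectations. By Lemma 7(d), this changes every gain by $O(\tau^{-30}|A|)$. Afterwards every option is constant and every attribute is independent of the label, so these functions have gain zero.

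Suppose that the router types removed are exactly those of the fixed bits, as is the case at the root. Then every router indicator also has gain zero. A free task bit produces two equal sides whose positive fractions differ by $\Theta(\tau^{-2})$, so its gain is $\Theta(\tau^{-4}|A|)$. If any bit is free, the best split is therefore some free bit $\sigma_\ell$.

In either child $A'$, the indicator of router$(\ell)$ selects a pure set. By Lemma 7(b) its gain is $\Theta(\tau^{-2}|A'|)$. Every other nonconstant split has both fractions within $O(\tau^{-2})$ of $\frac12$, and so has gain $O(\tau^{-4}|A'|)$. Thus router$(\ell)$ is removed next.

By induction, each task reaches a node consisting of exactly its non-router records.

**Step 2: the circuit is evaluated.** Fix a regular task. Whenever an option is used, follow the branch of records that it does not select. Call a gate *pending* until one of its options has been used. We show by induction that the best split is always an option of a pending gate in the lowest pending layer.

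The current node contains all main records of the task, so its positive fraction is within $\xi$ of $\frac12$. An option selects $O(\tau s)$ records, of which $O(\tau W)$ are not anchors. Since $\xi\tau s=o(1)$, Lemma 7(b) gives
$$\text{gain of an option}=\Psi(\text{records selected})\pm o(1).\tag{3}$$
The gains are as follows.

- An option of a pending gate in layer $\ell$ has gain $(\tau+1-\ell)s\pm O(\tau\sqrt{sW})$, by (1) and (3). The error term is $O(\tau^{32})$.
- Any other option has gain $O(\tau W)=O(\tau^{23})$.
- An attribute halves the main records of each label up to $O(\tau^{101})$. It halves each of the $O(\tau^{97})$ anchor types up to $O(\tau^{22})$, and there are $O(\tau^{119})$ other records. Its two sides therefore have fractions differing by $O(\tau^{119}/n_0)$. By Lemma 7(a) its gain is $O(\tau^{38})$.
- Task bits and router indicators are constant on the node.

Since $s=\tau^{40}$, the gates are used in order of layer. We now determine the winning option of each gate from (3) and Lemma 7(c).

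*Probes.* Option 0 selects $a$ positive anchors. Option 1 also selects at most one positive token. It selects one negative slot record exactly when wire $e$ has value 1.

If $e$ has value 1, then $\Psi$ for option 1 is at most $\Psi(a,0)+1-2$, so option 0 wins. If $e$ has value 0 and the token is present, option 1 wins because $\Psi(a+1,0)=\Psi(a,0)+1$. In the remaining case the two options select the same records.

Hence no slot record is ever removed. After layer 1, wire $e$ retains $(2\pm o(1))W$ tokens if its value is 1, and none otherwise.

*Latches.* The anchors are negative here, so the positive records are the minority. Option 1 selects $(1\pm o(1))W$ positives. Option 0 selects $(2\pm o(1))W$ positives if $e$ has value 1, and none otherwise. The numbers of negatives selected differ by $o(W)$. So the option equal to the value $b$ of $e$ wins. It removes value$(e,1-b)$ and leaves value$(e,b)$ intact.

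*Logic gates.* Suppose that each earlier wire retains exactly the value type of its true value. The option naming the true inputs selects $(1\pm o(1))W$ negatives. Every other option selects at least $(2-o(1))W$. So the true option wins, and the supposition extends to the output wire.

*Filters.* Option $j_t$ selects at most $(\frac12+o(1))W$ negatives. Every other option selects a surviving value type, and hence at least $(1-o(1))W$ negatives. So option $j_t$ wins, and it removes no value records.

Here $j_1,\dots,j_\kappa$ are the outputs of $C$ on the examples in the first occupied slots. The node reached at the end contains the main records, the pilots, the guide$(t,b,\cdot)$ records with $u_{j_t,b}=1$, and $O(\tau W)$ other records.

**Step 3: the named attributes are queried.** Call the attributes $u_{j_t,b}$ *key attributes*. Probabilities in this step refer to a fresh main record of the task, with the indices $j_t$ held fixed. Typicality covers every choice of these indices. The encoding has three properties.

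- Each assignment to the distinct key attributes has probability at least $4^{-\kappa}/\tau\ge\tau^{-2}$.
- The bit $z$ is uniform and independent of the key attributes. Each other non-key attribute is uniform and independent of the key attributes and $z$ jointly.
- The label is uniform given the key attributes and any one further attribute.

Put $\varphi_0=\sum_{t,b}u_{j_t,b}$ and $\varphi=\varphi_0+2\tau^{-5}z$. Let $E$ be an event fixing some key attributes and at most one other attribute, so that $\Pr[E]\ge\tau^{-2}/2$. Up to $O(\tau^{101})$, the surviving records in $E$ comprise $n_1\Pr[E]/2$ positives and $\big(n_1/2+K\,\mathbb E[\varphi\mid E]\big)\Pr[E]$ negatives. With $\beta=K/n_1=\Theta(\tau^{-82})$, their positive fraction is
$$\tfrac12-\tfrac\beta2\,\mathbb E[\varphi\mid E]\pm O(\tau^{-97}).\tag{4}$$

Consider a node at which some key attributes have been fixed. Options have gain $O(\tau^{23})$ there, by Lemma 7(b). For a free attribute, $|A_0||A_1|/|A|$ lies between $\Omega(\tau^{198})$ and $O(\tau^{200})$. Equation (4) and Lemma 7(a) give the following.

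- A non-key attribute other than $z$ leaves the conditional mean of $\varphi$ unchanged. Its gain is $O(\tau^6)$.
- The two sides of $z$ have means differing by $2\tau^{-5}$. Its gain lies between $\Omega(\tau^{24})$ and $O(\tau^{26})$.
- If any key attribute is free, then some free key attribute has gain $\Omega(\tau^{28})$.

To prove the last claim, condition on the node. The integer $\varphi_0$ takes at least two values, each with probability at least $\tau^{-2}$. Therefore
$$\sum_{t,b}\mathrm{Cov}(\varphi_0,u_{j_t,b})=\mathrm{Var}(\varphi_0)\ge\tau^{-2}/4.$$
Some covariance is at least $\tau^{-2}/(8\kappa)$. A bit has variance at most $\frac14$, so the two sides of that attribute have means differing by at least $\tau^{-2}/(2\kappa)\ge\tau^{-3}$. By (4) their fractions differ by $\Omega(\tau^{-85})$, which gives the stated gain.

On every branch, the best splits thus query all key attributes and then $z$. Call the resulting nodes *final*. Each regular task has at most $2\tau$ of them.

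**Step 4: the error is small.** The initial potential is at most $n=MW$, so the $M$ splits cannot all have gain greater than $W$. At some moment, then, TopDown holds a tree $T'$ in which no leaf has a split of gain greater than $W$. Every split in $T'$ has maximum gain at its node. Hence $T'$ contains the splits of Steps 1–3 and all final nodes.

A final node $A$ is either a leaf of $T'$ or carries a best split. In both cases, the leaves of $T'$ at or below $A$ have total potential at most $\Phi(A)-\Gamma(A,z')+W$.

Partition the sample into *cells*: the two sides of $z'$ in each final node, and one cell for all remaining records. Let $Z$ be the sum of the minority counts of the cells. Superadditivity, (1) and Cauchy–Schwarz bound the total potential of $T'$ by $2\sqrt{nZ}+2\tau WD$. Later splits do not increase the potential. By (1), the output tree has training error at most $\sqrt{Z/n}+O(1/\tau)$.

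In a regular task, let $f$ be the best function of the chosen coordinates, and let $\rho_\sigma$ be its error on $P_\sigma$. The rule
$$f(\tilde v_{j_1},\dots,\tilde v_{j_\kappa})\oplus z\oplus z'$$
is constant on each of the task's at most $4\tau$ cells. By typicality it errs on at most $(\rho_\sigma+O(1/\tau))n_0$ main records.

Given the tasks and types of all records, the examples in the slots of task $\sigma$ are i.i.d. from $P_\sigma$. So $\mathbb E[\rho_\sigma\mathbf 1_{\text{regular}}]\le\rho(C,P_\sigma)$. Count every non-main record, and every record of an irregular task, as an error. Then (2) gives
$$\mathbb E\big[(Z/n)\mathbf 1_{\text{typical}}\big]\le\mathbb E_\sigma\,\rho(C,P_\sigma)+\varepsilon^2/4+O(1/\tau).$$

There are $2^{O(M\tau)}$ labeled trees with at most $M$ splits. By Hoeffding's inequality, the largest gap between their training and test errors has expectation $O(\sqrt{M\tau/n})=O(1/\tau)$. Jensen's inequality now yields
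$$\mathbb E\,\mathrm{err}_Q(T)\le\sqrt{\mathbb E_\sigma\,\rho(C,P_\sigma)}+\varepsilon/2+O(\tau^{-1/2}).$$
This proves (i) when $c_0$ is large enough. ∎

### A.3 Proof of Theorem 4

Suppose that such a learner exists, with $\delta=o(1/N)$. Fix $\kappa_0$ and $\nu$, and let $p\to\infty$. Hidden constant factors may depend on all fixed parameters, but no exponent depends on $\kappa_0$ or $\nu$.

**The instance.** Let $J=\lceil2/\eta\rceil$ and $L=p^J$. Choose an odd constant $\lambda$ such that the majority of $\lambda$ independent $\nu$-noisy copies of a bit is wrong with probability at most $10^{-5}$. Draw independent uniform sets $I_1,\dots,I_L\subseteq[p]$ of size $\kappa_0$.

An example from $P$ has a uniform label $y$. Its vector $v$ consists of $L$ blocks, padded with zeros to length $m=O(Lp)$. Block $i$ holds $\lambda$ independent pairs
$$\big(g,\ \chi_{I_i}(g)\oplus e\oplus y\big).$$
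The side information $\omega$ *names* a uniformly random block. It lists the $\kappa=\lambda(\kappa_0+1)$ coordinates of $v$ needed to recover that block's noisy copies of $y$.

Let $C$ copy $\omega$ from one example. Then $|C|=O(\log p)$ and $\rho(C,P)\le10^{-5}$. Apply Theorem 2 with $D=1$ and $\varepsilon=0.005$. For every choice of the secret sets, we obtain an easy instance with $n=\mathrm{polylog}\,p$. For large $p$,
$$N\le(Lp)^{1-\eta}p^{o(1)}\le L^{1-\eta/2}.$$

**Tracing.** Encode a sample $S$ of $N$ examples and run the learner to obtain $F$. This procedure is private in $S$, because $\mathrm{Enc}$ treats each example separately.

Let $\mathrm{acc}_i$ be the accuracy of $F^\flat$ when blocks $1,\dots,i$ are drawn as in $P$ and the other blocks are uniformly random. Then $\mathrm{acc}_0=\frac12$. Theorem 2(ii) gives $\mathbb E\,\mathrm{acc}_L\ge0.505$, so $\mathrm{acc}_L\ge0.502$ with probability at least $0.006$. In that event some block $i$ is *traced*, meaning that
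$$\mathrm{acc}_i-\mathrm{acc}_{i-1}\ge0.002/L.$$

Obtain $S^{-i}$ from $S$ by replacing every $\omega$ that names block $i$ with zeros. Except with probability $L(N/L)^{J+1}=o(1)$, no block is named more than $J$ times. For such a sample and fixed secret sets, group privacy gives
$$\Pr[i\text{ traced on input }S]\le e^{J\alpha}\Pr[i\text{ traced on input }S^{-i}]+Je^{J\alpha}\delta\cdot\mathbf 1[S\text{ names }i].$$
At most $N$ blocks are named, and $N\delta=o(1)$. Summing over $i$ and averaging over the sample and the secret sets gives
$$\sum_{i=1}^L\Pr[i\text{ traced on input }S^{-i}]=\Omega(1).\tag{5}$$

**Recovering a parity.** Suppose we are given noisy samples for an unknown set. Permute the coordinates at random, so that the set becomes uniform. Choose $i$ uniformly, let the unknown set be $I_i$, and draw the other sets ourselves. We can generate $S^{-i}$ without knowing $I_i$. By (5), block $i$ is then traced with probability $\Omega(1/L)$.

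Define a test $\psi$ on $X=(g_1,b_1,\dots,g_\lambda,b_\lambda)$ as follows. Draw $y$ and fill block $i$ with the pairs $(g_l,b_l\oplus y)$. Draw the earlier blocks as in $P$ and the later blocks uniformly. Return $+1$ if $F^\flat$ outputs $y$, and $-1$ otherwise. Treating its coins as additional inputs makes $\psi$ a Boolean function. Biased coins can be approximated to within $2^{-p}$, which is negligible here.

The mean of $\psi$ is $2\,\mathrm{acc}_{i-1}-1$ when $X$ is uniform. It is $2\,\mathrm{acc}_i-1$ when $X$ has density
$$\prod_{l=1}^\lambda\Big(1+(1-2\nu)(-1)^{b_l\oplus\chi_{I_i}(g_l)}\Big)$$
with respect to the uniform distribution. Expand this product. If $i$ is traced, then for some nonempty $\Lambda\subseteq[\lambda]$, the character $\prod_{l\in\Lambda}(-1)^{b_l\oplus\chi_{I_i}(g_l)}$ has Fourier coefficient $\Omega(1/L)$ in $\psi$. This character reveals $I_i$.

Given query access to a Boolean function of $t$ bits, the algorithm of Goldreich and Levin (1989) lists all characters with coefficient at least $\theta$ in absolute value. It takes time $\mathrm{poly}(t,1/\theta)$ and succeeds with probability at least $2/3$. Apply it to $\psi$, and repeat the whole procedure $O(L)$ times. With probability at least $0.9$, the unknown set is among the polynomially many candidates obtained. Testing the candidates on $p$ fresh samples identifies it with probability $1-o(1)$.

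The running time is $O(p^{c'})$, where $c'$ depends only on $\eta$ and the learner. This contradicts Assumption 3. ∎

### A.4 Proof of Theorem 5

**The instance.** Let $\kappa=\log_2m$ and $B=\binom m\kappa$. For a set $I\subseteq[m]$ of size $\kappa$, let $P_I$ have uniform $v$, empty $\omega$ and label $\chi_I(v)$. Let $C$ run Gaussian elimination on $2m$ examples. Then $|C|=\mathrm{poly}(m)$ and $\rho(C,P_I)\le2^{-m}$.

Apply Theorem 2 with $\varepsilon=0.005$ and $D=m^c$, giving each task its own set. For large $m$, every such instance is easy, and $n\le Dm^{c_1}$ for an absolute constant $c_1$. Choose $c=\lceil c_1/\eta\rceil$. Then $D\ge n^{1-\eta}$, $|H|\le n^2$ and $B=n^{\Omega(\log n)}$.

Draw the sets independently and uniformly. Entities can apply $\mathrm{Enc}$ locally, so we regard their inputs as tasks paired with examples. By Theorem 2(ii), a protocol with expected error at most $0.49$ yields an $F^\flat$ with expected error at most $0.495$, averaged over tasks. We show that on each task this error is at least $\frac12-O(k/\sqrt B)$.

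**One task.** Fix a task $\sigma$, with set $I$. Condition on the other sets, the tasks of all records, and the examples belonging to other tasks. Entity $e$ then holds a tuple $X_e$ of $c_e$ examples from $P_I$. Let $\Pr_I$ be the law of the transcript. Let $\Pr_0$ and $\mathbb E_0$ refer to the experiment in which these examples have independent uniform labels instead.

Each message depends only on its sender's data and coins and on earlier messages. The probability, or density, of a transcript $\pi$ therefore factors as $\prod_e f_e(\pi,X_e)$. Fix a possible $\pi$ and put $\bar f_e=f_e/\mathbb E_0f_e$. Group privacy gives $\bar f_e\le e^{\alpha c_e}$, and hence $\mathbb E_0\bar f_e^2\le e^{\alpha c_e}$.

The likelihood ratio of $X_e$ is
$$\mathcal L_I=\prod_{(v,y)\in X_e}\big(1+(-1)^{y\oplus\chi_I(v)}\big).$$
We have $\mathbb E_0\mathcal L_I\mathcal L_{I'}=1$ for $I\ne I'$, and $\mathbb E_0\mathcal L_I^2=2^{c_e}$. So the functions $\mathcal L_I-1$ are orthogonal, with squared norm at most $2^{c_e}$. Put $\zeta_e(I)=\mathbb E_0[\bar f_e(\mathcal L_I-1)]$. Bessel's inequality gives $\sum_I\zeta_e(I)^2\le(2e^\alpha)^{c_e}$, and therefore
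$$\mathbb E_I|\zeta_e(I)|\le(2e^\alpha)^{c_e/2}/\sqrt B.$$

Each factor $1+\zeta_e(I)$ is nonnegative, so
$$\frac{\Pr_I[\pi]}{\Pr_0[\pi]}=\prod_e\big(1+\zeta_e(I)\big)\ge1-\sum_e|\zeta_e(I)|.$$
Total variation distance is the $\Pr_0$-expectation of the positive part of one minus this ratio. Hence
$$\mathbb E_I\,\mathrm{TV}(\Pr\nolimits_I,\Pr\nolimits_0)\le B^{-1/2}\sum_e(2e^\alpha)^{c_e/2}.$$

Now remove the conditioning. Each $c_e$ is binomial with mean at most $n^{1-\eta}/D\le1$, so $\mathbb E(2e^\alpha)^{c_e/2}\le\exp(\sqrt{2e^\alpha})$. The expected distance is therefore $O(k/\sqrt B)$.

Under $\Pr_0$, the classifier $F^\flat(\sigma,\cdot)$ is independent of $I$. By Parseval's identity, its average correlation with the $B$ parities is at most $B^{-1/2}$. Its expected error in the real experiment is thus at least $\frac12-O(k/\sqrt B)$. For the average over tasks to be at most $0.495$, we need $k=\Omega(\sqrt B)=n^{\Omega(\log n)}$. ∎
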